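# On Learning from Sublinearly Many Demonstrations in Concept-Based In-Context Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Concept-based in-context learning (CB-ICL) models label probabilities as linear functions of a frozen $K$-dimensional embedding. Its existing guarantees for general embeddings need a number of demonstrations proportional to $K$. This paper shows that retrieval saves a power of $K$ for every embedding and every text distribution.

Fix the accuracy and the number $M$ of labels, and suppose that the residual of the linear model is bounded and small enough in mean square. Then, for any $\gamma>0$, a random query can be answered from $O(K^{6/7+\gamma})$ demonstrations, chosen in two rounds from an i.i.d. pool of polynomial size. For nearly deterministic labels, $O(K^{2/3+\gamma})$ suffice. No sparsity, margin or tail assumption is made.

Without retrieval, order $K$ demonstrations can be necessary. However, $O(K^{1/2+\gamma})$ random ones estimate the linear part of the task if the embedding has enough bounded moments and the residual is at most $1/M$. The exponent $1/2$ is optimal when $M$ and the moment constants may grow logarithmically.

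The results are information-theoretic. The learners are not claimed to be efficient, and they know the text distribution, although retrieval does not need this knowledge when the residual is zero.

## 1 Introduction

In in-context learning (ICL), a large language model answers a query from a short list of demonstrations, with no parameter update (Brown et al., 2020). Two questions are basic to its theory. Why can the list be much shorter than the dimension of the model's representations? How much is gained by choosing demonstrations to suit the query?

Tang, Peng and Huang (2025) study these questions in the CB-ICL model. The probability of label $y$ for text $x$ is $\alpha^{\mathrm T}f(x,y)$ plus a residual, where $f(x,y)\in\mathbb R^K$ is fixed and the concept $\alpha$ is unknown. They estimate $\alpha$ by least squares from $n$ demonstrations. Their bound has a noise term proportional to $K/n$ and a penalty for the directions that the demonstrations do not span. With $M$ labels, spanning all directions takes at least $K/M$ demonstrations, even when the labels are noiseless. The regime $n\ll K$ is therefore left open.

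Least squares does not use the fact that a probability is bounded on *all* texts, including those outside the prompt. We show that this fact alone leads to sublinear bounds. The contributions are as follows.

- **Retrieval works for every embedding.** For fixed accuracy and $M$, and a bounded residual that is small enough in mean square, $O(K^{6/7+\gamma})$ labels from a polynomial pool suffice on average over the query. The exponent improves to $2/3+\gamma$ for nearly deterministic labels. The tolerated residual does not shrink with $K$ (Theorem 4.5).
- **The retrieval rule is a similarity rule.** A first round of random demonstrations determines a similarity to the query. Each candidate is then kept with probability equal to a power of its similarity, and the prediction is a similarity-weighted sum of the kept labels (Lemma 4.4).
- **Random demonstrations are governed by the similarity between independent texts.** The dimension is the first of a sequence of similarity moments $\tau_1=K,\tau_2,\dots$. If the residual is at most $1/M$, later members of the sequence can replace $K$, and these can be close to $\sqrt K$ (Theorem 4.7). With logarithmically many labels, this is nearly tight (Theorem 4.8).

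To our knowledge, Theorem 4.5 is the first bound that saves a power of $K$ without restricting the embedding or the concept. Both retrieval and the linear link are needed. Demonstrations chosen without the query can require order $K$ labels. With a threshold link, retrieval from a pool of size $N$ can require order $K/\log N$ (Appendix B.2).

## 2 Related Works

### 2.1 In-Context Learning Mechanism and Sublinear Learning

Xie et al. (2022) interpret ICL as Bayesian inference of a latent concept. Our learners also form posteriors, but their guarantees hold for every admissible task. Liu, Tang and Huang (2026) analyze parametric models of ICL as $n\to\infty$. W. Tang et al. (2026) obtain rates in terms of a concept subspace that is assumed to have low dimension.

Positivity and boundedness are known to reduce sample complexity for particular feature families. Examples are quantum measurements (Aaronson, 2007), certain nonnegative regression designs (Slawski and Hein, 2013), and low-degree polynomials on the cube (Eskenazis and Ivanisvili, 2022). Kong and Valiant (2018) use about $\sqrt K$ isotropic samples to estimate the error of the best linear predictor, without finding that predictor.

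### 2.2 Demonstration Selection and Low-Rank Matrices

Retrieving demonstrations by similarity is common practice (J. Liu et al., 2022). Zhu et al. (2026) analyze it through nearest neighbors. In high dimension, however, a polynomial pool need not contain a near neighbor of the query.

Our problem resembles local correction of codes, and our use of Lemma 4.2 parallels the counting argument of Katz and Trevisan (2000). Lovett (2016) proved that Boolean matrices of rank $K$ have communication complexity $O(\sqrt K\log K)$; see also Barak, Kothari and Steurer (2017). A player in such a protocol may send any function of a row. Our learner can only observe entries of the row at columns in the pool.

The proofs use two established ideas. The first is conditioning until an entropy stops decreasing (Montanari, 2008; Raghavendra and Tan, 2012; Brandão and Harrow, 2013; Eldan, 2020). The second is the "less noisy" comparison of channels (Makur and Polyanskiy, 2018), which we apply to matrix entropy through a Hessian comparison as in Gao and Rouzé (2022).

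## 3 CB-ICL Model Formulation

**Tasks and Embeddings.** Texts have distribution $P_X$ on a finite set of arbitrary size, and labels lie in $\{1,\dots,M\}$ with $M\ge2$. The embedding $f(x,y)\in\mathbb R^K$ is arbitrary. A *task* is a conditional distribution $P$. Following Tang, Peng and Huang (2025), write
$$P(y|x)=\alpha^{\mathrm T}f(x,y)+R(x,y),\qquad \sum_{x,y}P_X(x)f(x,y)R(x,y)=0 .$$
The model is *complete* for the task if $R=0$. Incompleteness and label noise are measured by
$$\mathbf R^2=\sum_{x,y}P_X(x)R(x,y)^2,\qquad \nu=1-\mathbb E\max_yP(y|X).$$
Throughout the paper, tasks satisfy $|R|\le1$ pointwise.

**Pools and Learners.** A *pool* consists of $N$ independent text–label pairs from the task. The query $x_Q\sim P_X$ is independent of the pool. A learner knows $f$ and $P_X$, sees the query and the texts in the pool, and reads at most $n$ labels. It may randomize and adapt to labels already read. Every label read counts as a demonstration. A learner *with random demonstrations* uses only the first $n$ pairs.

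**Risks.** The mean-squared risk is
$$\mathbb E\sum_y\big(\hat P(y|x_Q)-P(y|x_Q)\big)^2,$$
averaged over the pool, the query and the learner's randomness. We also use the norm $\|u\|_1=\sum_{x,y}P_X(x)|u(x,y)|$.

**Whitening and Probes.** Write $z=(x,y)$, and let $\mu$ be the product of $P_X$ and the uniform distribution on labels. After deleting redundant coordinates, $\mathbf F_Q=\sum_{x,y}P_X(x)f(x,y)f(x,y)^{\mathrm T}$ is invertible. Put
$$\phi(z)=\sqrt M\,\mathbf F_Q^{-1/2}f(z),\qquad g(z)=P(y|x),\qquad \theta=\int g\phi\,d\mu,\qquad h(z)=\langle\theta,\phi(z)\rangle .$$
Then $\int\phi\phi^{\mathrm T}d\mu=I$, $h=\alpha^{\mathrm T}f$, $|\theta|\le1$ and $|h|\le2$.

Given a pool pair $(x_i,y_i)$, draw a uniform label $y$ and set $z_i=(x_i,y)$ and $Y_i=\mathbf 1\{y_i=y\}$. We call $(z_i,Y_i)$ a *probe*. It satisfies $z_i\sim\mu$ and $\mathbb E[Y_i|z_i]=g(z_i)$.

**Kernels.** A kernel $A(z,z')$ is identified with its integral operator on $L_2(\mu)$, whose trace norm is $\|A\|_{\rm tr}$. Define
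$$\operatorname{tail}_r(A)=\min_{\operatorname{rank}B\le r}\|A-B\|_{\rm tr}.$$
*Products and powers of kernels are always entrywise.* All priors on tasks have finite support. Constants $C_j$ depend only on $j$ and may change between occurrences.

## 4 Theoretical Analyses of CB-ICL

### 4.1 Stable Posteriors

For a prior $\pi$, define the moment kernels
$$m_{ab}^\pi(z,z')=\mathbb E_\pi\big[h(z)^ah(z')^b\big].$$
Let $\pi_W$ be the posterior after observing $W=\theta+G/\sqrt t$, where $G$ is a standard Gaussian vector. This observation is used only in the analysis. We call $\pi$ *$(j,t,\delta)$-stable* if
$$\mathbb E_W\sum_{0\le a,b\le j}\big\|m_{ab}^{\pi_W}-m_{ab}^{\pi}\big\|_{\rm tr}\le\delta .$$

**Lemma 4.1.** *Let $j\ge1$ be an integer, $t\ge1$ and $\delta\in(0,1)$. For every prior there is $\lambda\le C_j\delta^{-4}t\log(2K)$ such that the posterior after a Poisson$(\lambda)$ number of probes is $(j,t,\delta)$-stable with probability at least $1-\delta$.*

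*Proof.* See Appendix A.1.

**Lemma 4.2.** *Let $\mathsf T_k(\pi)$ be the $k$th cumulant tensor of $\theta$ under $\pi$. For every prior and every $k\ge2$,*
$$\big\|\mathbb E_W\mathsf T_k(\pi_W)\big\|_F^2\le (k-1)!\;t^{-(k-1)} .$$

*Proof.* See Appendix A.2.

Stability transfers this bound from the fictitious posterior $\pi_W$ to the posterior that the learner actually has.

### 4.2 Retrieved Demonstrations

Let $\Gamma(z,z')=\operatorname{Cov}_\pi(g(z),g(z'))$. In a complete model, the entrywise power $\Gamma^j$ has rank at most $K^j$. The main structural step shows that, for a stable prior, its approximate rank is much smaller.

**Lemma 4.3.** *There are an absolute constant $C_0$ and functions $\omega_j$, with $\omega_j(\delta)\to0$ as $\delta\to0$, such that the following holds for every embedding and every $P_X$. Let $\gamma\in(0,1)$, and let $\pi$ be supported on tasks with $\mathbf R^2\le\delta$.*

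*(a) If $\pi$ is $(j,\delta^{-4}K^{6/7},\delta)$-stable, then*
$$\operatorname{tail}_r(\Gamma^j)\le(C_0j^{-\gamma})^j+\omega_j(\delta)\quad\text{for } r=C_jK^{(6+\gamma)j/7}.$$

*(b) If $\pi$ is $(j,\delta^{-4}K^{2/3},\delta)$-stable and its tasks also satisfy $\nu\le\delta$, then*
$$\operatorname{tail}_r(\Gamma^j)\le\omega_j(\delta)\quad\text{for } r=C_jK^{2(j+1)/3}.$$

*Proof.* See Appendix A.3.

We now turn this structure into a retrieval rule. Fix $j\ge2$ and a number $N$ of fresh probes. Let $\bar g=\mathbb E_\pi g$, and regard $\xi_z=g(z)-\bar g(z)$ as an element of $L_2(\pi)$. For a target $z$, define
$$v_z=\arg\min_{v\in L_2(\pi)}\Big\{\frac12\|\xi_z-v\|^2+\frac N{2j}\int\langle v,\xi_{z'}\rangle^{2j}d\mu(z')\Big\},\qquad s_z(z')=\langle v_z,\xi_{z'}\rangle. \tag{1}$$
The vector $v_z$ is the part of the target that the rule leaves unexplained. The similarity $s_z(z')$ is its covariance with the label probability of the candidate $z'$.

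Keep probe $i$ independently with probability $s_z(z_i)^{2j-2}$. Read the kept labels and predict
$$\hat g(z)=\bar g(z)+\sum_{i\text{ kept}}s_z(z_i)\big(Y_i-\bar g(z_i)\big). \tag{2}$$

**Lemma 4.4.** *For every prior and target, this rule is well defined and reads at most $N^{1/j}$ labels in expectation. For every $r\ge1$, with the task drawn from the prior,*
$$\int\mathbb E\big(\hat g(z)-g(z)\big)^2d\mu(z)\le\operatorname{tail}_r(\Gamma^j)^{1/2j}+(r/N)^{1/2j}.$$

*Proof.* See Appendix A.4.

**Theorem 4.5.** *Let $\epsilon,\gamma\in(0,1)$ and $M\ge2$. There are $C,\eta>0$, depending only on $\epsilon,\gamma,M$, such that the following holds for every $K$-dimensional embedding and every $P_X$, with a pool of size at most $CK^C$.*

*(a) Some learner reads at most $CK^{6/7+\gamma}$ labels and has mean-squared risk at most $\epsilon$ on every task with $|R|\le1$ and $\mathbf R^2\le\eta$.*

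*(b) Some learner reads at most $CK^{2/3+\gamma}$ labels and has mean-squared risk at most $\epsilon$ on every task with $|R|\le1$, $\mathbf R^2\le\eta$ and $\nu\le\eta$.*

*Both learners read their labels in two rounds.*

**Corollary 4.6.** *For tasks with $R=0$, Theorem 4.5 holds for learners that do not know $P_X$ and see the embedding only on the pool and the query.*

*Proof of Theorem 4.5 and Corollary 4.6.* See Appendix A.5.

These results have the following consequences.

- **Label prediction.** If $\hat y$ maximizes $\hat P(\cdot|x_Q)$, then $\max_yP(y|x_Q)-P(\hat y|x_Q)$ is at most $\sqrt2$ times the Euclidean error of $\hat P(\cdot|x_Q)$. The error probability is therefore within $\sqrt{2\epsilon}$ of the Bayes error.
- **Incompleteness.** The tolerance $\eta$ does not depend on $K$. Enlarging the embedding does not make the learner more sensitive to a bounded residual.
- **Low-rank matrices.** Take a known matrix of rank $K$ with entries in $[0,1]$, and regard its columns as texts and its rows as binary tasks. If there are at least $C'K^{C'}$ columns, with $C'$ large in terms of $\epsilon$ and $\gamma$, the pool rarely contains the query. Hence a uniformly random entry of any unknown row can be predicted, to mean-squared error $\epsilon$, from $O(K^{6/7+\gamma})$ *other* entries of that row.

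### 4.3 Random Demonstrations

Let $c(z,z')=\langle\phi(z),\phi(z')\rangle$ be the whitened similarity, and define
$$\tau_p=\Big(\iint|c(z,z')|^{p+1}d\mu(z)\,d\mu(z')\Big)^{1/p}.$$
These numbers depend only on unlabeled texts. Isotropy gives $\tau_1=K$, and Jensen's inequality gives $\tau_p\ge\sqrt K$.

**Theorem 4.7.** *For every $\epsilon\in(0,1)$ and integer $p\ge2$ there are an integer $q\ge p$ and a constant $C$ with the following property. For every embedding, $P_X$ and $M$, some learner with at most*
$$M^C\max(\tau_p,\tau_q)\log(2K)$$
*random demonstrations satisfies $\mathbb E\|\hat P-\alpha^{\mathrm T}f\|_1\le\epsilon$ on every task with $|R|\le1/M$.*

*Proof.* See Appendix A.6.

Suppose that $\|u\|_{L_{q+1}(\mu)}\le L\|u\|_{L_2(\mu)}$ for every linear function $u$ of the embedding. Then $\max(\tau_p,\tau_q)\le(L^2\sqrt K)^{1+1/p}$ by Appendix B.1. Taking $p\ge1/\gamma$ gives $O(K^{1/2+\gamma})$ demonstrations whenever $M$ and $L$ are polylogarithmic in $K$. The next theorem shows that this exponent cannot be lowered.

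**Theorem 4.8.** *Fix an integer $q\ge2$. For all sufficiently large $d$ and every power of two $B\ge1$, there are an embedding and a text distribution with*
$$M=\Theta_q(\log d),\qquad K=\Theta(BMd^2),\qquad \tau_p\le B(3qMd)^{1+1/p}\quad(p\le q)$$
*for which the following holds. A learner that chooses its demonstrations without seeing the query, and has $\mathbb E\|\hat P-P\|_1\le1/100$ on all tasks with $R=0$, needs $\Omega(Bd/\log M)$ demonstrations. For $B=1$, the moment condition above holds with $L=2q\sqrt M$.*

*Proof.* See Appendix A.7.

On these examples the upper and lower bounds differ by at most $d^{1/p}$ times a power of $\log K$, and $p$ is arbitrary. Varying $B$ produces every exponent between $1/2$ and $1$.

## 5 Conclusion

In nearly complete CB-ICL models with bounded residual, retrieval from a polynomial pool makes the number of demonstrations polynomially smaller than the embedding dimension, whatever the embedding. With enough bounded moments and a residual of at most $1/M$, random demonstrations reach the exponent $1/2$.

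We do not know whether $6/7$ and $2/3$ are optimal, or whether $1/2$ is optimal for a fixed number of labels. The constants and the degree of the pool size grow quickly as $\epsilon$ and $\gamma$ decrease. The results describe what a learner can do in this model. Whether an efficient algorithm or a trained transformer attains them remains open.

## A Proofs of Lemmas and Theorems

### A.1 Proof of Lemma 4.1

We encode the moment kernels in a density matrix. We then show that probes reduce its entropy at least as fast as Gaussian observations do, up to a factor of two.

**The density matrix.** For each task, take $2^{-(j+1)}(1,h,\dots,h^j)\in L_2(\mu)^{j+1}$ and append one coordinate to obtain a unit vector $\psi$. These vectors lie in a space of dimension $D_0\le(j+1)K^j+1$. Put
$$\rho(\pi)=\mathbb E_\pi\psi\psi^{\mathrm T},\qquad S(\rho)=-\operatorname{tr}\rho\log\rho\in[0,\log D_0].$$
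Each $4^{-(j+1)}m^\pi_{ab}$ is a block of $\rho(\pi)$.

On the range of $\rho$, the Hessian of $-S$ is the quadratic form
$$Q_\rho(\Delta)=\int_0^\infty\operatorname{tr}\big[\Delta(\rho+sI)^{-1}\Delta(\rho+sI)^{-1}\big]ds .$$
It decreases when $\rho$ increases in the semidefinite order, and $Q_{2\rho}=Q_\rho/2$. Let $\mathrm D(\rho'\|\rho)=\operatorname{tr}\rho'(\log\rho'-\log\rho)$. If $\rho'\preceq2\rho$, Taylor's formula gives
$$\mathrm D(\rho'\|\rho)=\int_0^1(1-s)\,Q_{\rho+s(\rho'-\rho)}(\rho'-\rho)\,ds\ge\tfrac14Q_\rho(\rho'-\rho). \tag{3}$$
For a random density matrix $\rho'$ with mean $\rho$, the quantum Pinsker inequality gives
$$S(\rho)-\mathbb ES(\rho')=\mathbb E\,\mathrm D(\rho'\|\rho)\ge\tfrac12\mathbb E\|\rho'-\rho\|_{\rm tr}^2 . \tag{4}$$

**Comparison of the two observations.** Let $F_\pi(\lambda,t)$ be the expected entropy of the posterior density matrix after observing Poisson$(\lambda)$ probes and $t\theta+\mathcal B_t$, where $\mathcal B$ is an independent Brownian motion. The latter observation is equivalent to $W$. With covariances taken under the current posterior, put
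$$\Delta(z)=\operatorname{Cov}(\psi\psi^{\mathrm T},g(z)),\qquad \Delta_i=\operatorname{Cov}(\psi\psi^{\mathrm T},\theta_i)=\int\phi_i(z)\Delta(z)\,d\mu(z).$$

Consider one more probe at $z$. Its likelier outcome has probability $\beta\ge1/2$ and changes $\rho$ to $\rho'=\rho\pm\Delta(z)/\beta$. Since $\beta\rho'\preceq\rho$, we have $\rho'\preceq2\rho$. By (3), the equality in (4), and nonnegativity of $\mathrm D$,
$$-\partial_\lambda F_\pi\ge\tfrac14\,\mathbb E\int Q_\rho(\Delta(z))\,d\mu(z).$$

Under the Gaussian observation, the filtering equation is $d\rho=\sum_i\Delta_i\,d\tilde{\mathcal B}_i$, with $\tilde{\mathcal B}$ a Brownian motion. The range of $\rho$ stays fixed. Itô's formula gives
$$-\partial_tF_\pi=\tfrac12\,\mathbb E\sum_iQ_\rho(\Delta_i).$$
Here $-2\rho\preceq\Delta_i\preceq2\rho$, so $Q_\rho(\Delta_i)\le4Q_\rho(\rho)=4$. As $S$ is also bounded, dominated convergence shows that $F_\pi$ is continuously differentiable.

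Bessel's inequality gives $\sum_iQ_\rho(\Delta_i)\le\int Q_\rho(\Delta(z))d\mu(z)$. Hence $s\mapsto F_\pi(2(t-s),s)$ is nondecreasing, and for every prior
$$F_\pi(2t,0)\le F_\pi(0,t). \tag{5}$$

**Choice of $\lambda$.** Let $\pi_0$ be the initial prior and $L$ a positive integer. For some integer $0\le i<L$,
$$F_{\pi_0}(2ti,0)-F_{\pi_0}(2t(i+1),0)\le(\log D_0)/L .$$
Let $\pi$ be the posterior after Poisson$(2ti)$ probes. The left side equals $\mathbb E[S(\rho(\pi))-F_\pi(2t,0)]$. Applying (5) and (4) to $\pi$ gives
$$\mathbb E\|\rho(\pi_W)-\rho(\pi)\|_{\rm tr}\le\sqrt{2(\log D_0)/L}.$$
For $L$ of order $C_j\delta^{-4}\log(2K)$, the quantity defining stability therefore has expectation at most $\delta^2$. Markov's inequality completes the proof. ∎

### A.2 Proof of Lemma 4.2

The posterior $\pi_w$ is proportional to $\pi\cdot\exp(t\langle w,\theta\rangle-t|\theta|^2/2)$. Its mean $\bar\theta(w)$ therefore satisfies $\nabla^{k-1}\bar\theta(w)=t^{k-1}\mathsf T_k(\pi_w)$.

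Fix the true $\theta$ and let $u(G)=\bar\theta(\theta+G/\sqrt t)$. This function has bounded derivatives, and
$$\mathbb E\nabla^{k-1}u(G)=t^{(k-1)/2}\,\mathbb E[\mathsf T_k(\pi_W)\mid\theta].$$
Parseval's identity for Hermite expansions gives
$$\sum_{l\ge0}\frac{\|\mathbb E\nabla^lu(G)\|_F^2}{l!}=\mathbb E|u(G)|^2\le1 .$$
Keep the term $l=k-1$ and average over $\theta$ using Jensen's inequality. ∎

### A.3 Proof of Lemma 4.3

We first set up a calculus of approximate ranks. We then bound the ranks of the cumulant kernels and express $\Gamma^j$ through them.

Define the Schur norm
$$\|A\|_{\rm S}=\min\Big\{\max_z|u(z)|\,\max_{z'}|v(z')|:\ A(z,z')=\langle u(z),v(z')\rangle\Big\},$$
where $u,v$ take values in a Hilbert space. It is a norm, and
$$\|AB\|_{\rm S}\le\|A\|_{\rm S}\|B\|_{\rm S},\qquad \|AB\|_{\rm tr}\le\|A\|_{\rm S}\|B\|_{\rm tr},\qquad \|A\|_{\rm tr}\le\|A\|_{\rm S}. \tag{6}$$
The first inequality follows by taking tensor products. For the second it suffices to take $B$ of rank one, and then $AB$ factors through two Hilbert–Schmidt operators with the required norms. The third is the case $B=1$. Also, $\operatorname{rank}(AB)\le\operatorname{rank}A\cdot\operatorname{rank}B$.

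**Lemma A.1.** *If $\|A\|_{\rm S},\|A'\|_{\rm S}\le1$, then*
$$\operatorname{tail}_{rr'}(AA')\le\operatorname{tail}_r(A)+2\sqrt{\operatorname{tail}_{r'}(A')}.$$

*Proof.* Write $A(z,z')=\langle u(z),v(z')\rangle$ with $|u|,|v|\le1$. Let $B,B'$ be the best approximations to $A,A'$ of ranks at most $r,r'$, given by truncated singular value decompositions. Then $B(z,z')=\langle(\Pi u)(z),v(z')\rangle$ for an orthogonal projection $\Pi$ on $L_2(\mu)$.

Let $\chi(z)=\mathbf 1\{|\Pi u(z)|\le L\}$. Then $\|\chi B\|_{\rm S}\le L$ and $\mu(\chi=0)\le L^{-2}$. Moreover,
$$AA'-\chi BB'=(1-\chi)AA'+\chi(A-B)A'+\chi B(A'-B').$$
By (6), the right side has trace norm at most $L^{-1}+\operatorname{tail}_r(A)+L\operatorname{tail}_{r'}(A')$. Optimize over $L$. ∎

In the rest of this subsection, $o(1)$ denotes a quantity bounded by a function of $(j,\delta)$ alone that tends to zero with $\delta$. Say that $A$ has *approximate rank $r$* if
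$$\|A\|_{\rm S}\le C_j\quad\text{and}\quad\operatorname{tail}_{C_jr}(A)=o(1).$$
A sum of $C_j$ kernels of approximate rank $r$ has approximate rank $r$. By Lemma A.1, approximate ranks multiply in a product of $C_j$ kernels.

Write $m_{ab}=m^\pi_{ab}$ and note that $\|m_{ab}\|_{\rm S}\le2^{a+b}$. Define the cumulant kernels $\kappa_{ab}$ by
$$\mathsf m(w,w')=\sum_{a,b\ge0}m_{ab}\frac{w^aw'^b}{a!\,b!},\qquad \log\mathsf m(w,w')=\sum_{a+b\ge1}\kappa_{ab}\frac{w^aw'^b}{a!\,b!}.$$
Thus $\kappa_{ab}(z,z')=\langle\mathsf T_{a+b}(\pi),\phi(z)^{\otimes a}\otimes\phi(z')^{\otimes b}\rangle$. Each $\kappa_{ab}$ is a fixed polynomial in the $m_{a'b'}$ with $a'\le a$ and $b'\le b$. For $a,b\le j$, stability and (6) therefore give
$$\|\kappa_{ab}\|_{\rm S}\le C_j,\qquad \big\|\kappa^\pi_{ab}-\mathbb E_W\kappa_{ab}^{\pi_W}\big\|_{\rm tr}\le C_j\delta . \tag{7}$$

We also use a perturbation fact. Suppose that $h$ is replaced by a random function $\tilde h$ with $|\tilde h|\le2$ and $\mathbb E_\pi\int(h-\tilde h)^2d\mu=o(1)$. For $a\le j$ we have $\mathbb E_\pi\|h^a-\tilde h^a\|_{L_2(\mu)}=o(1)$. So the moment kernels with $a,b\le j$ change by $o(1)$ in trace norm. By (6), so does every fixed polynomial in them. Taking $\tilde h=g$ shows that it suffices to prove Lemma 4.3 with $\kappa_{11}$ in place of $\Gamma$.

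**Lemma A.2.** *Let $D\ge1$, and let $\pi$ be $(j,\delta^{-4}K/D,\delta)$-stable. For $1\le a,b\le j$, the kernel $\kappa_{ab}$ has approximate rank $KD^{a+b-1}$.*

*Proof.* Put $k=a+b$ and $t=\delta^{-4}K/D$. Let $\chi=\mathbf 1\{|\phi|^2\le K/\delta\}$, so that $\mu(\chi=0)\le\delta$. By (6) and (7), $\kappa_{ab}$ is within $C_j\sqrt\delta$ in trace norm of
$$A(z,z')=\chi(z)\chi(z')\,\mathbb E_W\kappa_{ab}^{\pi_W}(z,z').$$

Define $\Phi_au=\int\chi u\,\phi^{\otimes a}d\mu$, so that $\|\Phi_a\|_F^2\le(K/\delta)^a$. As an operator, $A$ is the composition $\Phi_a^{\mathrm T}\bar{\mathsf T}\Phi_b$, where $\bar{\mathsf T}$ is $\mathbb E_W\mathsf T_k(\pi_W)$ viewed as a $K^a\times K^b$ matrix.

Truncating $\bar{\mathsf T}$ to rank at most $r$ leaves an operator-norm error of at most $\|\bar{\mathsf T}\|_F/\sqrt r$. For $r=KD^{k-1}$, Lemma 4.2 gives
$$\operatorname{tail}_r(A)^2\le\frac{(K/\delta)^k\,(k-1)!}{t^{k-1}\,r}=(k-1)!\,\delta^{3k-4}=o(1).\qquad∎$$

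**Proof of part (a).** Take $D=K^{1/7}$. For $a,b\le j$ with $(a,b)\ne(1,1)$, the kernel $\kappa_{ab}$ has approximate rank $K^{5(a+b)/14}$. There are three cases.

- If $a=0$ or $b=0$, its rank is at most one.
- If $\{a,b\}=\{1,2\}$, it is linear in $\phi(z)$ or in $\phi(z')$, so its rank is at most $K\le K^{15/14}$.
- Otherwise $k=a+b\ge4$. Lemma A.2 applies, and $1+(k-1)/7\le5k/14$.

Now define
$$\mathsf e(w,w')=\frac{\exp(ww'\kappa_{11})}{\mathsf m(w,w')}=\sum_{a,b\ge0}e_{ab}\,w^aw'^b .$$
The series $\log\mathsf e$ is $-\log\mathsf m$ with the $(1,1)$ term removed. Hence $e_{ab}$ is a fixed linear combination of products of cumulant kernels other than $\kappa_{11}$, whose orders add up to $a+b$. For $a,b\le j$, it therefore has approximate rank $K^{5(a+b)/14}$.

We also need an explicit bound on these coefficients. Give a series $\sum A_{ab}w^aw'^b$ the submultiplicative norm $\sum10^{-a-b}\|A_{ab}\|_{\rm S}$. The series $\mathsf m-1$ has norm at most $e^{0.4}-1<1/2$, so $1/\mathsf m$ has norm at most $2$. Since $\|\kappa_{11}\|_{\rm S}\le4$, the series $\mathsf e$ has norm at most $2e^{0.04}<3$. Thus
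$$\|e_{ab}\|_{\rm S}\le3\cdot10^{a+b}.$$

Comparing the coefficients of $(ww')^j$ in $\exp(ww'\kappa_{11})=\mathsf m\,\mathsf e$ gives
$$\kappa_{11}^j=\sum_{0\le a,b\le j}\frac{j!}{a!\,b!}\;m_{ab}\;e_{j-a,\,j-b}. \tag{8}$$
We split this sum at $a+b=(1+\gamma)j$.

*Terms with $a+b>(1+\gamma)j$ are small.* For these terms,
$$\frac{j!}{a!\,b!}\le\frac{2^{a+b}j!}{(a+b)!}\le4^jj^{-\gamma j},\qquad \|m_{ab}\,e_{j-a,j-b}\|_{\rm S}\le3\cdot100^j .$$
There are at most $(j+1)^2\le4^j$ of them, so their sum has trace norm at most $(4800\,j^{-\gamma})^j$. This step relies on the boundedness of $h$, which makes its moments grow only exponentially.

*The other terms have low approximate rank.* The rank of $m_{ab}$ is at most $K^{\min(a,b)}\le K^{(a+b)/2}$. So the $(a,b)$ term has approximate rank $K^\sigma$, where
$$\sigma=\frac{a+b}2+\frac5{14}(2j-a-b)=\frac{5j+a+b}7\le\frac{(6+\gamma)j}7 .$$
This proves (a) with $C_0=4800$.

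**Proof of part (b).** Take $D=K^{1/3}$ and $\tilde h=\mathbf 1\{g>1/2\}$. Then
$$\int(g-\tilde h)^2d\mu\le\int g(1-g)\,d\mu\le\frac{2\nu}M\le\delta .$$
By the perturbation fact, Lemma A.2 also holds for the cumulant kernels $\tilde\kappa_{ab}$ of $\tilde h$, and it suffices to treat $\tilde\kappa_{11}^j$.

Since $e^{w\tilde h}=1+(e^w-1)\tilde h$, the moment series of $\tilde h$ satisfies
$$\tilde{\mathsf m}(w,w')=\tilde{\mathsf m}(w,0)\,\tilde{\mathsf m}(0,w')\,\big(1+\tilde\kappa_{11}U_z(w)U_{z'}(w')\big),\qquad U_z(w)=\frac{e^w-1}{1+(e^w-1)\mathbb E_\pi\tilde h(z)} .$$
Let $u_{il}(z)$ be the coefficient of $w^i$ in $U_z(w)^l$. Because $U_z(w)=w+O(w^2)$, we have $u_{ii}=1$ and $u_{il}=0$ for $l>i$. Also $|u_{il}|\le C_j$ for $i\le j$. Taking logarithms gives
$$\frac{\tilde\kappa_{ii}(z,z')}{(i!)^2}=\sum_{l=1}^i\frac{(-1)^{l-1}}l\,u_{il}(z)\,u_{il}(z')\,\tilde\kappa_{11}(z,z')^l .$$
The left side has approximate rank $KD^{2i-1}$. Solving for the term $l=i$ shows, by induction on $i$, that $\tilde\kappa_{11}^i$ does too. Finally, $KD^{2j-1}=K^{2(j+1)/3}$. ∎

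### A.4 Proof of Lemma 4.4

The first-order condition for (1) is
$$\xi_z-v_z=N\int s_z(z')^{2j-1}\xi_{z'}\,d\mu(z'). \tag{9}$$
Taking the inner product with $v_z$ gives
$$E(z):=\langle v_z,\xi_z\rangle=\|v_z\|^2+N\int s_z^{2j}d\mu .$$
It follows that $\|v_z\|\le\|\xi_z\|\le1$, $|s_z|\le1$ and $\int s_z^{2j}d\mu\le1/N$. So the selection probabilities are valid. By Hölder's inequality, the expected number of kept probes is $N\int s_z^{2j-2}d\mu\le N^{1/j}$.

By (9), the bias of (2) given the task is $-v_z$ evaluated at that task. Given the task, the $N$ probes contribute independent terms, so the variance is at most $N\int s_z^{2j}d\mu$. Averaging over the task gives
$$\mathbb E(\hat g(z)-g(z))^2\le E(z).$$

Consider the Hilbert-valued functions $V(z)=v_z^{\otimes j}$ and $\Xi(z)=\xi_z^{\otimes j}$, with inner products integrated against $\mu$. The Gram kernel of $\Xi$ is $\Gamma^j$. Let $\Pi$ project onto its top $\lfloor r\rfloor$ eigenfunctions, or onto all of them if there are fewer. Then $\|(I-\Pi)\Xi\|^2=\operatorname{tail}_r(\Gamma^j)$ and $\|V\|\le1$. Moreover,
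$$\langle V,\Pi\Xi\rangle=\iint\Pi(z,z')\,s_z(z')^j\,d\mu\,d\mu\le\sqrt r\,\Big(\iint s_z(z')^{2j}d\mu\,d\mu\Big)^{1/2}\le\sqrt{r/N}.$$
Therefore
$$\Big(\int E\,d\mu\Big)^j\le\int E^jd\mu=\langle V,\Xi\rangle\le\sqrt{\operatorname{tail}_r(\Gamma^j)}+\sqrt{r/N}.$$
Taking $j$th roots completes the proof. ∎

### A.5 Proof of Theorem 4.5 and Corollary 4.6

**Reduction to priors.** Fix the pool size and the label budget, and restrict outputs to $[-2,2]$. The admissible tasks form a compact set. On this set the risks of all learners are equicontinuous, because the law of the pool varies continuously in total variation. So, up to an arbitrarily small error, it suffices to treat a finite net of tasks.

The risk vectors of randomized learners on this net form a convex set. By the minimax theorem, it is enough to achieve Bayes risk at most $\epsilon/2$ for every finitely supported prior. The same reduction applies to the loss in Theorem 4.7.

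**Parameters.** Put $\epsilon_0=\epsilon/(10M)$. Choose an integer $j\ge2/\gamma$ with $C_0j^{-\gamma}\le\epsilon_0^2/2$. Then choose $\delta\le\epsilon_0$ with $\omega_j(\delta)\le\epsilon_0^{2j}/2$, and set $\eta=\delta$. Let $t=\delta^{-4}K^{6/7}$ in case (a) and $t=\delta^{-4}K^{2/3}$ in case (b). Let $r$ be the corresponding rank in Lemma 4.3.

**First round.** Read the probes of Lemma 4.1 and form the posterior $\pi$. With probability at least $1-\delta$ it is stable. In that event Lemma 4.3 gives $\operatorname{tail}_r(\Gamma^j)\le\epsilon_0^{2j}$.

**Second round.** For each label $y$, apply (2) with prior $\pi$ and target $(x_Q,y)$, using a separate set of $N=\lceil r\epsilon_0^{-2j}\rceil$ probes. Clip the result to $[0,1]$. When $\pi$ is stable, Lemma 4.4 bounds the squared error, averaged over $\mu$, by $2\epsilon_0$.

**Budgets.** If the first round, or the retrieval for a target, requests more than $1/\delta$ times the bound on its expected number of labels, output zero instead. For each target this happens with probability at most $2\delta$. The Bayes risk is thus at most
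$$M(2\epsilon_0+3\delta)\le\epsilon/2 .$$
The number of labels read is at most
$$C_j\delta^{-5}t\log(2K)+M\delta^{-1}N^{1/j}.$$
This is $O(K^{6/7+\gamma})$ in case (a) and $O(K^{2/3+\gamma})$ in case (b). The pool has size $O(K^j)$. This proves Theorem 4.5.

**Unknown $P_X$.** Let $N_0$ be the pool size in Theorem 4.5 for accuracy $\epsilon/3$, and take a pool of size $N_1\ge3M(N_0+1)^2/\epsilon$. Put its texts and the query in uniformly random order. Conditional on this list, the position of the query is uniform.

Treat the $N_1+1$ positions as a new text set with the uniform distribution. The model is still complete, and its dimension is at most $K$. Run the learner of Theorem 4.5 for this known distribution, drawing its pool as $N_0$ independent uniform positions.

With probability at least $1-\epsilon/(3M)$, these positions and the query position are distinct. On this event the labels have exactly the required law. Otherwise output zero, which loses at most $M$. This proves (a).

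For (b), let $\eta_0$ be the noise tolerance for accuracy $\epsilon/3$, and require $\nu\le\eta_0\epsilon/(3M)$. By Markov's inequality, the noise level on the list exceeds $\eta_0$ with probability at most $\epsilon/(3M)$. This adds at most $\epsilon/3$ to the risk. ∎

### A.6 Proof of Theorem 4.7

We use a compactness form of an elementary case of the theorem of Marcinkiewicz (1939).

**Lemma A.3.** *For every $\epsilon>0$ and integer $p\ge2$ there is an integer $q\ge p$ with the following property. Let $U\ge0$ be a bounded random variable with $\mathbb EU\le1$. If its cumulants satisfy $|\kappa_k(U)|\le1/q$ for $p<k\le q+1$, then $\operatorname{Var}U\le\epsilon^2$.*

*Proof.* Suppose that there is a counterexample $U_q$ for every $q$. Put
$$s_q=\max_{2\le k\le p}|\kappa_k(U_q)|^{1/k}>\epsilon,\qquad V_q=\frac{U_q-\mathbb EU_q}{s_q}\ge-\frac1\epsilon .$$
Along a subsequence, all cumulants of $V_q$ converge. The limits of order above $p$ are zero, and some limit of order between $2$ and $p$ has modulus one.

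Each moment is bounded along this subsequence. So a further subsequence converges in distribution, with all moments, to a centered variable $V\ge-1/\epsilon$. The moment series of $V$ is the Taylor series of $e^{H}$, where $H$ is a polynomial of degree at least two. This series converges everywhere, so $\mathbb E\cosh(wV)<\infty$ and $\mathbb Ee^{wV}=e^{H(w)}$ for all real $w$.

For $w\le0$, Jensen's inequality and the lower bound on $V$ give $0\le H(w)\le|w|/\epsilon$. This is impossible for a polynomial of degree at least two. ∎

Apply Lemma A.3 with $\epsilon/16$ to obtain $q$. Put $j=q+1$ and $\tau=\max(\tau_p,\tau_q)$. Log-convexity of moments gives $\iint|c|^kd\mu\,d\mu\le\tau^{k-1}$ for $p<k\le j$.

Fix a prior. For a small $\delta$ to be chosen, apply Lemma 4.1 with $t=\tau/\delta^2$. The learner outputs the posterior mean $\bar h=\mathbb E_\pi h$. As before, it outputs zero if the number of probes exceeds $1/\delta$ times the bound on its mean.

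Suppose that $\pi$ is stable. Let $\kappa_k(z)$ be the $k$th cumulant of $h(z)$ under $\pi$, and put
$$\bar\kappa_k(z)=\big\langle\mathbb E_W\mathsf T_k(\pi_W),\phi(z)^{\otimes k}\big\rangle .$$
The case $(a,b)=(k,0)$ of (7), which uses only stability, gives $\|\kappa_k-\bar\kappa_k\|_{L_2(\mu)}\le C_j\delta$. With $\sigma=\operatorname{sign}\bar\kappa_k$, Lemma 4.2 gives
$$\int|\bar\kappa_k|\,d\mu\le\big\|\mathbb E_W\mathsf T_k(\pi_W)\big\|_F\,\Big\|\int\sigma\phi^{\otimes k}d\mu\Big\|_F\le\Big(\frac{(k-1)!}{t^{k-1}}\iint|c|^kd\mu\,d\mu\Big)^{1/2}\le C_j\delta$$
for $p<k\le j$. By Markov's inequality, outside a set of $\mu$-measure at most $C_jM^j\delta$, all these cumulants satisfy $|\kappa_k(z)|\le M^{-k}/q$.

At a point outside that set, let
$$b(z)=\bar h(z)+\frac2M\ge\frac1M,\qquad U=\frac{h(z)+1/M}{b(z)} .$$
Since $|R|\le1/M$, the variable $U$ is nonnegative and satisfies the hypotheses of Lemma A.3. The posterior standard deviation of $h(z)$ is therefore at most $\epsilon b(z)/16$. Also $\sum_yb(x,y)\le4$ for every $x$.

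The exceptional points, instability and the budget cutoff together contribute at most $C_jM^{j+1}\delta$. Hence the Bayes risk satisfies
$$\mathbb E\|\hat P-h\|_1\le\frac\epsilon4+C_jM^{j+1}\delta .$$
Choose $\delta=\epsilon/(4C_jM^{j+1})$. The learner uses at most $C_j\delta^{-7}\tau\log(2K)\le M^C\tau\log(2K)$ demonstrations. The reduction to priors in Appendix A.5 completes the proof. ∎

### A.7 Proof of Theorem 4.8

We use two standard facts. There is a $4q$-wise independent unbiased distribution on $\{\pm1\}^d$ whose support $\Omega$ has size at most $(4d)^{2q}$ (Alon, Babai and Itai, 1986). A polynomial $u$ of degree at most two in independent signs satisfies $\|u\|_{2q}\le(2q-1)\|u\|_2$ (O'Donnell, 2014, Chapter 9). The second fact also holds under $4q$-wise independence.

**The embedding.** A text is a pair $(b,v)$, with $b$ uniform on $\{1,\dots,B\}$ and $v$ drawn independently from the distribution above. Set $M-1=\lceil2\log(8(4d)^{2q})\rceil$. The features are the constant $1/\sqrt M$ and all products
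$$\chi(b)\,u(v)\,\frac{\mathbf 1\{y=l\}-\mathbf 1\{y=M\}}{\sqrt2}.$$
Here $\chi$ is a row of the $B\times B$ Hadamard matrix, $u$ is $1$ or $v_iv_{i'}$ with $i<i'$, and $l<M$. These features obey the normalization of Tang, Peng and Huang (2025), and
$$K=1+B(M-1)\Big(1+\binom d2\Big).$$
The whitened similarity is
$$c=1+B\,\mathbf 1\{b=b'\}\,\big(M\mathbf 1\{y=y'\}-1\big)\Big(1+\sum_{i<i'}v_iv_{i'}v'_iv'_{i'}\Big).$$
For $p\le q$, the moment inequality gives $\|c\|_{p+1}\le3qMd\,B^{p/(p+1)}$, which is the stated bound on $\tau_p$. For $B=1$, applying it separately to each label gives $L=2q\sqrt M$.

**Many separated tasks for one value of $b$.** For a tuple $a=(a_1,\dots,a_{M-1})$ of sign vectors, put $Z_y=\langle a_y,v\rangle/\sqrt d$ and
$$P_a(y|v)=\frac{Z_y^2}{4(M-1)}\quad(y<M),\qquad P_a(M|v)=1-\sum_{y<M}P_a(y|v).$$
Call $a$ *valid* if $P_a(M|v)\ge0$ for all $v\in\Omega$.

For a uniformly random tuple and a fixed $v$, we have $\mathbb Ee^{Z_y^2/4}\le\sqrt2$. Thus $P_a(M|v)<0$ with probability at most $(\sqrt2/e)^{M-1}\le e^{-(M-1)/2}$. By a union bound, $a$ is invalid with probability at most $1/8$.

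Draw $\lceil e^{d/32}\rceil$ independent tuples. With probability at least $3/4$, at least half of them are valid. For large $d$, Hoeffding's inequality and a union bound show that, with probability at least $3/4$, any two tuples have Hamming distance in $[d/4,3d/4]$ in every component. Fix an outcome with both properties, and let $\mathcal A$ be its set of valid tuples.

For distinct $a,a'\in\mathcal A$, the difference $\Delta=Z_y^2-Z_y'^2$ equals $4UV/d$, where $U$ and $V$ are signed sums over complementary sets of sizes in $[d/4,3d/4]$. Hence $\mathbb E\Delta^2\ge3$ and $\mathbb E\Delta^4\le9(\mathbb E\Delta^2)^2$. By Hölder's inequality,
$$\mathbb E|\Delta|\ge\frac{(\mathbb E\Delta^2)^{3/2}}{(\mathbb E\Delta^4)^{1/2}}\ge\frac12 .$$
It follows that $\|P_a-P_{a'}\|_1\ge1/8$.

**Counting.** Assigning a member of $\mathcal A$ to each $b$ gives a task with $R=0$. A greedy choice gives at least $(\sqrt{|\mathcal A|}/2)^B=e^{\Omega(Bd)}$ assignments, any two of which differ in at least $B/2$ places. The corresponding tasks are $1/16$-separated.

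Choose one of these tasks uniformly. By Markov's inequality, a learner with risk at most $1/100$ identifies it with probability at least $1/2$. Fix the pool texts and the learner's randomness, which are independent of the task. Since the demonstrations are chosen without the query, the learner then has at most $M^n$ possible output functions. Thus $M^n\ge\frac12e^{\Omega(Bd)}$. ∎

## B Proofs of Properties

### B.1 Bound on the Similarity Moments

Assume $\|u\|_{L_{q+1}}\le L\|u\|_{L_2}$ for all linear functions $u$ of the embedding. For fixed $z$, this gives $\|c(z,\cdot)\|_{L_{q+1}}\le L|\phi(z)|$. By Minkowski's inequality,
$$\big\||\phi|\big\|_{L_{q+1}}^2\le\sum_i\|\phi_i\|_{L_{q+1}}^2\le L^2K .$$
Hence $\|c\|_{L_{q+1}(\mu\otimes\mu)}\le L^2\sqrt K$, and $\tau_k\le(L^2\sqrt K)^{1+1/k}$ for all $k\le q$. ∎

### B.2 Necessity of Retrieval and of the Linear Link

The following two examples use standard arguments and are included for comparison with Theorem 4.5.

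**Demonstrations chosen without the query.** Take $K-1$ equally likely texts, two labels, and an embedding of dimension $K$ that spans all tasks. Assign deterministic labels uniformly at random. After $n\le(K-1)/2$ demonstrations chosen without the query, the label of the query is unseen with probability at least $1/2$. The mean-squared risk is then at least $1/4$.

**A threshold link.** Let $x$ be uniform on $\{\pm1\}^K$, with label $\operatorname{sign}\langle a,x\rangle$ and $a\sim N(0,I_K)$. Strengthen the learner by revealing $\langle a,x_i\rangle$ for each retrieved text. Let $\Pi$ project onto the span of the retrieved texts.

Even under adaptive retrieval, the posterior of $\langle a,x_Q\rangle$ is Gaussian with variance $K-|\Pi x_Q|^2$. Its mean $m$ therefore satisfies $\mathbb Em^2=\mathbb E|\Pi x_Q|^2$.

A fixed projection $\Pi_0$ of rank at most $n$ satisfies $\mathbb E\exp(|\Pi_0x_Q|^2/4)\le2^{n/2}$. Given the pool, there are at most $N^n$ choices of $\Pi$, so
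$$\mathbb E|\Pi x_Q|^2\le4n\log(2N).$$

Suppose that $n\le c_0K/\log(2N)$ for a small absolute constant $c_0$. With probability at least $0.9$, the posterior variance is at least $K/2$ and $|m|\le\sqrt K/10$. Every learner then errs with probability at least $1/3$ on average over $a$, although the labels are deterministic. ∎
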